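\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{subroutine}[algo]{Subroutine}

\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

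\title{\bfseries A distributed splitting method with private linesearches for monotone inclusions beyond Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a distributed splitting method in which every agent runs its own backtracking linesearch and never communicates its stepsize. The method applies to composite convex minimisation and, more generally, to monotone inclusions. An iteration consists of one vector exchange between neighbours and one accepted step per agent. Stepsizes may differ between agents and may rise and fall indefinitely. For locally Lipschitz operators, we prove that the whole sequence of iterates converges to a solution. This removes the global coordination from the convergence theorem of Atenas, Dao and Tam. For locally $\nu$-H\"older operators with unknown $\nu\in[0,1]$, the same method has ergodic rate $O(k^{-(1+\nu)/2}\ln^{1-\nu}k)$. With regularised restarts, the iterates converge even when the forward operators are merely bounded on bounded sets. No boundedness of the iterates, the domains or the solution set is assumed.
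\end{abstract}

\paragraph{Keywords:} Backtracking linesearch, distributed optimisation, monotone inclusion, primal-dual algorithm, uncoordinated stepsizes.

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 47H05, 68W15, 65K05.

\section{Introduction}

Suppose that $n$ agents, placed at the vertices of a connected graph, wish to solve
\begin{equation}\label{e:min}
\min_{x\in\R^d}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big),
\end{equation}
where $f_i$ is proper, lower semicontinuous (lsc) and convex, and $h_i\colon\R^d\to\R$ is convex. Only agent $i$ can evaluate the proximity operator of $f_i$ and (sub)gradients of $h_i$, and messages travel only along edges. Both \eqref{e:min} and its min-max counterpart are instances of the monotone inclusion
\begin{equation}\label{e:inc}
\text{find } x\in\R^d \text{ such that } 0\in\sum_{i=1}^nT_ix.
\end{equation}

The methods PG-EXTRA \cite{SLWY} and NIDS \cite{LSY} solve \eqref{e:min} with constant stepsizes derived from global Lipschitz constants of the gradients. Building on \cite{MP}, Atenas, Dao and Tam \cite[Theorem~3.4 and Corollary~4.5]{ADT} equipped PG-EXTRA with a linesearch and proved convergence of the iterates for locally Lipschitz gradients. Their agents share one stepsize, which requires a network-wide sum or minimum in every iteration. They leave open the design of a decentralised method with variable, independent stepsizes. The recent extension to min-max problems \cite{ADTT} also uses a global reduction, and its removal under local Lipschitz continuity is proposed there as a further problem.

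The closest progress we know of is due to Chen, Kuruzov and Scutari. The backtracking method of \cite{CKS1} solves \eqref{e:min} for locally Lipschitz gradients. It coordinates stepsizes by global or neighbour-wise min-consensus and limits their increases by a summable budget. The neighbour-only method of \cite{CKS2} treats $f_i=0$, drives the stepsizes to a common value, and is analysed under the assumption that the iterates are bounded. Constant heterogeneous stepsizes for \eqref{e:inc} are studied in \cite{TTZ}, and adaptive per-agent stepsizes for smooth minimisation in \cite{GW}. Projective splitting \cite{JE} allows a separate linesearch for each operator, but its projection step needs global sums. A primal-dual linesearch for merely continuous operators is given in \cite{ABGR}. One can also sidestep coordination by solving local proximal subproblems with inner loops of increasing accuracy, in the spirit of \cite{LLZ}.

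We keep a single accepted step per communication round and change the point from which that step is taken. For \eqref{e:min}, with a mixing matrix $W$ and a fixed $\sigma>0$, the iteration reads
\begin{equation}\label{e:intro}
\left\{\begin{aligned}
u_i^k&=u_i^{k-1}+\frac{\sigma}{2}\Big(x_i^{k-1}-\sum_{l=1}^nW_{il}x_l^{k-1}\Big),\\
x_i^k&=\prox_{\tau_{i,k}f_i}\Big(z_i^k-\tau_{i,k}\big[\nabla h_i(z_i^k)+2u_i^k-u_i^{k-1}\big]\Big).
\end{aligned}\right.
\end{equation}
Agent $i$ stores one vector, called a \emph{register}, for each stepsize on its backtracking grid. The centre $z_i^k$ is a weighted mean of these vectors, and it changes together with $\tau_{i,k}$ during the linesearch.

Our results are as follows. Each holds for \eqref{e:inc}, with no exchange of stepsizes.
\begin{enumerate}
\item For locally Lipschitz forward operators, the iterates converge and the stepsizes stay away from zero (Theorem~\ref{t:main}). This gives the methods sought in \cite{ADT} and \cite{ADTT}.
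\item The same algorithm adapts to an unknown local H\"older exponent $\nu\in[0,1]$, with ergodic rate $O(k^{-(1+\nu)/2}\ln^{1-\nu}k)$ (Theorem~\ref{t:main}).
\item With regularised restarts, the iterates converge without any continuity of the forward operators (Theorem~\ref{t:restart}). For \eqref{e:min}, this covers every real-valued convex $h_i$.
\end{enumerate}

Several ingredients are borrowed. The primal-dual step is that of Condat and V\~u \cite{Co,Vu}, analysed in the metric of \cite{HY}. The correction and the acceptance test follow Tseng \cite{Ts} and Solodov and Svaiter \cite{SS}, with a tolerance as in universal methods \cite{Ne15}. Paying for a variable stepsize by averaging earlier iterates with the initial point is the idea behind Banker online mirror descent \cite{HDH}, and is related to dual averaging \cite{Ne09}. The restarts use iterative Tikhonov regularisation \cite{Br}. The main new arguments are an a priori bound on the trial points at the deepest backtracking level (Lemma~\ref{l:local}) and a proof that outdated registers cannot prevent convergence (Theorem~\ref{t:abstract}).

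Section~\ref{s:prelim} fixes notation. Section~\ref{s:split} develops the method for a block-structured primal-dual inclusion, and Section~\ref{s:dist} applies it to networks. Section~\ref{s:end} discusses limitations.

\section{Preliminaries}\label{s:prelim}

\subsection{General definitions and notation}

All spaces are finite-dimensional Hilbert spaces. A maximally monotone operator $A$ has a closed graph, and its resolvent $J_A=(I+A)^{-1}$ is everywhere defined and nonexpansive \cite{BC}. For proper lsc convex $f$, we have $J_{\tau\partial f}=\prox_{\tau f}$.

A single-valued operator $B$ is \emph{locally $\nu$-H\"older}, where $\nu\in[0,1]$, if every bounded set admits $L$ such that $\|Bx-Bz\|\leq L\|x-z\|^\nu$ for all distinct $x,z$ in that set. The case $\nu=1$ is local Lipschitz continuity. The case $\nu=0$ says only that $B$ is bounded on bounded sets.

\begin{lemma}\label{l:tik}
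Let $\cT$ be maximally monotone with zero set $Z\neq\varnothing$. Fix $w$ and put $D=\dist(w,Z)$. Then $J_{g\cT}w\to\proj_Zw$ as $g\to+\infty$ and, for all $g,g'>0$,
\[
\|J_{g\cT}w-w\|\leq D,\qquad \|J_{g'\cT}w-J_{g\cT}w\|\leq|1-g'/g|\,D.
\]
\end{lemma}

\begin{proof}
The limit is classical \cite[Chapter~23]{BC}. Put $\omega=J_{g\cT}w$. Monotonicity gives $\langle w-\omega,\omega-\proj_Zw\rangle\geq0$, and hence the first bound. The second follows from $\omega=J_{g'\cT}(\omega+(g'/g)(w-\omega))$ and nonexpansiveness.
\end{proof}

\subsection{Distributed optimisation}

\begin{definition}
A symmetric $W\in\R^{n\times n}$ is a \emph{mixing matrix} if $W_{il}=0$ for distinct nonadjacent $i,l$, the kernel of $I-W$ is spanned by $(1,\dots,1)^\top$, and $-I\prec W\preceq I$.
\end{definition}

We collect the agents' vectors as the rows of $\bx\in\R^{n\times d}$ and set $U=((I-W)/2)^{1/2}$. Then $\|U\|<1$, the equation $U\bx=0$ says that all rows agree, and the range of $U$ consists of the matrices whose rows sum to zero. Consequently, $\bx$ consists of $n$ copies of a solution of \eqref{e:inc} if and only if, for some $y\in\R^{n\times d}$,
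\begin{equation}\label{e:lift}
0\in T_ix_i+(Uy)_i\quad(i=1,\dots,n),\qquad U\bx=0.
\end{equation}

\section{Splitting algorithm with blockwise linesearch}\label{s:split}

Let $\cX=\cX_1\times\dots\times\cX_n$ and let $K\colon\cX\to\cY$ be linear. Let $T_i$ and $C$ be maximally monotone on $\cX_i$ and $\cY$, respectively. We seek $w=(x,y)$ such that
\begin{equation}\label{e:pd}
0\in\cT w:=\big(T_1x_1\times\dots\times T_nx_n+K^*y\big)\times(Cy-Kx).
\end{equation}
The operator $\cT$ is maximally monotone. Throughout, we assume that its zero set $Z$ is nonempty and that
\begin{equation}\label{e:split}
A_i\xi+B_i\xi\subseteq T_i\xi\qquad\text{for all }\xi\in\cX_i,
\end{equation}
where $A_i$ is maximally monotone and $B_i\colon\cX_i\to\cX_i$ is bounded on bounded sets. We access $T_i$ only through resolvents of $A_i$ and values of $B_i$.

The basic example is the saddle function
\begin{equation}\label{e:Psi}
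\Psi(x,y)=\sum_{i=1}^n(F_i+H_i)(x_i)+\langle Kx,y\rangle-G(y),
\end{equation}
with $F_i,G$ proper lsc convex and $H_i$ real-valued convex. Here $T_i=\partial(F_i+H_i)$, $A_i=\partial F_i$, $C=\partial G$, and $B_i$ is any selection of $\partial H_i$. Then $Z$ is the set of saddle points, and the subgradient inequality gives
\begin{equation}\label{e:gap}
\Psi(x',y)-\Psi(x,y')\leq\langle\zeta,w'-w\rangle\qquad\text{whenever }\zeta\in\cT w',\ w'=(x',y').
\end{equation}
Up to a change of sign and notation, the problem in \cite[Theorem~3.4]{ADT} is \eqref{e:Psi} with $n=1$ and $\nabla H_1$ locally Lipschitz.

\subsection{Primal-dual algorithm with abstract linesearch}

Fix $\sigma,m_0>0$ and $\rho,\delta_K,\delta_L\in(0,1)$ such that
\begin{equation}\label{e:par}
\sigma\|K\|^2\leq\delta_Km_0,\qquad \eta:=\tfrac12(1-\delta_K-\delta_L)>0.
\end{equation}
The stepsize at \emph{level} $j$ is $1/m_j$, where $m_j=m_0\rho^{-j}$. Define the weights $\mu_0=m_0$ and $\mu_j=m_j-m_{j-1}$ for $j\geq1$. Block $i$ owns registers $a_{i,0},a_{i,1},\ldots\in\cX_i$, the first of which holds its current iterate. In iteration $k$, its \emph{centre at level $j$} is the convex combination
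\begin{equation}\label{e:centre}
z_{i,j}^k=\frac1{m_j}\sum_{\ell=0}^j\mu_\ell a_{i,\ell}^{k-1}.
\end{equation}
Equivalently, $z_{i,0}^k=x_i^{k-1}$ and $z_{i,j}^k=\rho z_{i,j-1}^k+(1-\rho)a_{i,j}^{k-1}$.

\begin{assumption}[Abstract linesearch]\label{a:LS}
Given the registers of block $i$, a vector $p_i^k$ and a tolerance $\eps_k$, the procedure \texttt{LS} returns a level $j=j_{i,k}\geq1$ and vectors $x_i^k,r_i^k$ such that
\begin{enumerate}
\item $v_i^k:=m_j(z_{i,j}^k-x_i^k)-p_i^k+r_i^k\in T_ix_i^k$,
\item $\|r_i^k\|^2\leq(1-\rho)m_j^2\big(\delta_L\|x_i^k-z_{i,j}^k\|^2+\eps_k\big)$.
\end{enumerate}
\end{assumption}

We write $\tau_{i,k}=1/m_{j_{i,k}}$ for the accepted stepsize and $w^k=(x^k,y^k)$ for the iterate.

\begin{algo}[Primal-dual method with registers]\label{alg:PD}
Choose $w^0=(x^0,y^0)$ and a positive nonincreasing sequence $(\eps_k)$ with $E:=\sum_k\eps_k<+\infty$. Set $a_{i,j}^0=x_i^0$ for all $i,j$. For $k=1,2,\dots$, do the following.
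\begin{description}
\item[Step 1 (Dual update).] Set $y^k=J_{\sigma C}(y^{k-1}+\sigma Kx^{k-1})$ and $p^k=K^*(2y^k-y^{k-1})$.
\item[Step 2 (Linesearch).] Each block $i$ obtains $j=j_{i,k}$, $x_i^k$ and $r_i^k$ from \texttt{LS}.
\item[Step 3 (Register update).] Each block $i$ sets
\[
a_{i,0}^k=x_i^k,\qquad a_{i,\ell}^k=x_i^k-\frac{r_i^k}{m_j-m_0}\quad(1\leq\ell\leq j),\qquad a_{i,\ell}^k=a_{i,\ell}^{k-1}\quad(\ell>j).
\]
\end{description}
\end{algo}

Registers that have never been written equal $x_i^0$ and need not be stored. Let $s^k=(a^k,y^k)$ be the full state, and let $S_k=\{(i,\ell):0\leq\ell\leq j_{i,k}\}$ index the registers written in iteration $k$. We identify a pair $w=(x,y)$ with the state whose registers in block $i$ all equal $x_i$. For a finite index set $S$ containing every $(i,0)$, put $\mu(S)=\sum_{(i,\ell)\in S}\mu_\ell$ and, for $s=(a,y)$,
\[
\|a\|_S^2=\sum_{(i,\ell)\in S}\mu_\ell\|a_{i,\ell}\|^2,\qquad
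|s|_S^2=\|a\|_S^2+\frac{\|y\|^2}{\sigma},\qquad
Q_S(s)=|s|_S^2+2\langle Ka_{\cdot,0},y\rangle.
\]
By \eqref{e:par}, $|\langle Ka_{\cdot,0},y\rangle|\leq\sqrt{\delta_K}\,\|a\|_S\|y\|/\sqrt\sigma$. The matrix $\left(\begin{smallmatrix}1-\delta_L&-\sqrt{\delta_K}\\-\sqrt{\delta_K}&1\end{smallmatrix}\right)$ has determinant $2\eta$ and trace in $(0,2)$, so its eigenvalues are at least $\eta$. Therefore
\begin{equation}\label{e:equiv}
\eta|s|_S^2+\delta_L\|a\|_S^2\leq Q_S(s)\leq2|s|_S^2.
\end{equation}
Finally, let $d^k$ be the state with entries $a_{i,\ell}^{k-1}-x_i^k$ on $S_k$, zero entries elsewhere, and dual part $y^{k-1}-y^k$. We write $|d^k|=|d^k|_{S_k}$.

The quadratic form in the next estimate does not depend on the stepsizes. We will use the freedom in the choice of $S$ repeatedly.

\begin{lemma}[Sufficient decrease]\label{l:dec}
Suppose Assumption~\ref{a:LS} holds, and define
\[
\zeta^k=\big(v^k+K^*y^k,\ \sigma^{-1}(y^{k-1}-y^k)+K(x^{k-1}-x^k)\big).
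\]
Then $\zeta^k\in\cT w^k$ and, for every $w\in\cX\times\cY$ and every finite $S\supseteq S_k$,
\begin{equation}\label{e:dec}
Q_S(s^k-w)+\eta|d^k|^2+2\langle\zeta^k,w^k-w\rangle\leq Q_S(s^{k-1}-w)+\mu(S)\eps_k.
\end{equation}
This holds for arbitrary initial values of the registers at levels $j\geq1$.
\end{lemma}

\begin{proof}
Write $\Delta x=x^{k-1}-x^k$ and $\Delta y=y^{k-1}-y^k$. Step~1 gives $\sigma^{-1}\Delta y+Kx^{k-1}\in Cy^k$. Together with Assumption~\ref{a:LS}(i), this shows $\zeta^k\in\cT w^k$.

Fix $i$ and put $j=j_{i,k}$. By Step~3 and \eqref{e:centre},
\begin{equation}\label{e:force}
\sum_{\ell=0}^j\mu_\ell(a_{i,\ell}^{k-1}-a_{i,\ell}^k)=m_j(z_{i,j}^k-x_i^k)+r_i^k=v_i^k+p_i^k.
\end{equation}
Since $m_j-m_0\geq(1-\rho)m_j$, Assumption~\ref{a:LS}(ii) and Jensen's inequality give
\begin{equation}\label{e:err}
e_i:=\sum_{\ell=0}^j\mu_\ell\|a_{i,\ell}^k-x_i^k\|^2=\frac{\|r_i^k\|^2}{m_j-m_0}
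\leq\delta_L\sum_{\ell=0}^j\mu_\ell\|a_{i,\ell}^{k-1}-x_i^k\|^2+m_j\eps_k.
\end{equation}
For the three kinds of terms in $Q_S$, we have the identities
\begin{gather*}
\|a_{i,\ell}^{k-1}-x_i\|^2-\|a_{i,\ell}^k-x_i\|^2
=\|a_{i,\ell}^{k-1}-x_i^k\|^2-\|a_{i,\ell}^k-x_i^k\|^2+2\langle a_{i,\ell}^{k-1}-a_{i,\ell}^k,x_i^k-x_i\rangle,\\
\|y^{k-1}-y\|^2-\|y^k-y\|^2=\|\Delta y\|^2+2\langle\Delta y,y^k-y\rangle,
\end{gather*}
and
\begin{multline*}
\langle K(x^{k-1}-x),y^{k-1}-y\rangle-\langle K(x^k-x),y^k-y\rangle\\
=\langle K\Delta x,\Delta y\rangle+\langle K\Delta x,y^k-y\rangle+\langle K^*\Delta y,x^k-x\rangle.
\end{multline*}
Sum the first over $S_k$ with weights $\mu_\ell$, and add the other two with weights $\sigma^{-1}$ and $2$. Registers outside $S_k$ do not change. Using \eqref{e:force} and $p^k+K^*\Delta y=K^*y^k$, we obtain
\[
Q_S(s^{k-1}-w)-Q_S(s^k-w)=Q_S(d^k)-\sum_{i=1}^ne_i+2\langle\zeta^k,w^k-w\rangle.
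\]
By \eqref{e:equiv} and \eqref{e:err}, $Q_S(d^k)-\sum_ie_i\geq\eta|d^k|^2-\mu(S)\eps_k$.
\end{proof}

The usual Fej\'er argument does not finish the proof of convergence. A register may hold a point far from the current iterate, and it may be recalled at an arbitrarily late time. We show that such registers are eventually left alone.

\begin{theorem}\label{t:abstract}
Suppose Assumption~\ref{a:LS} holds and $\inf_{i,k}\tau_{i,k}>0$. Then the sequence $(w^k)$ generated by Algorithm~\ref{alg:PD} converges to a point of $Z$, and $\sum_k\|\zeta^k\|^2<+\infty$.
\end{theorem}

\begin{proof}
The levels are bounded, so one finite set $S$ contains every $S_k$. For $w\in Z$, the inner product in \eqref{e:dec} is nonnegative. Summing \eqref{e:dec} shows that $(|s^k|_S)$ is bounded and $\sum_k|d^k|^2<+\infty$. The $i$th primal component of $\zeta^k$ equals
\[
m_j(z_{i,j}^k-x_i^k)+r_i^k+(K^*(y^{k-1}-y^k))_i,\qquad j=j_{i,k}.
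\]
By Assumption~\ref{a:LS}(ii), it follows that $\|\zeta^k\|^2=O(|d^k|^2+\eps_k)$, which is summable.

Choose a subsequence along which $y^k\to\hat y$ and $a_{i,\ell}^k\to\hat a_{i,\ell}$ for all $(i,\ell)\in S$. Put $\hat x_i=\hat a_{i,0}$ and $\hat w=(\hat x,\hat y)$. Since $\zeta^k\to0$ and the graph of $\cT$ is closed, $\hat w\in Z$. Let
\[
S'=\{(i,\ell)\in S:\hat a_{i,\ell}=\hat x_i\}.
\]
This set contains every $(i,0)$, and $Q_{S'}(s^k-\hat w)\to0$ along the subsequence. Take $\delta>0$ such that $\|\hat a_{i,\ell}-\hat x_i\|>2\delta$ on $S\setminus S'$. Then choose an index $k_0$ in the subsequence such that
\begin{enumerate}[label=(\alph*)]
\item $\|a_{i,\ell}^{k_0}-\hat x_i\|>2\delta$ for all $(i,\ell)\in S\setminus S'$;
\item $\|a_{i,\ell}^{k-1}-x_i^{k-1}\|\leq\delta$ for all $k>k_0$ and $(i,\ell)\in S_k$;
\item $Q_{S'}(s^{k_0}-\hat w)+\mu(S')\sum_{k>k_0}\eps_k\leq\eta m_0\delta^2$.
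\end{enumerate}
Condition (b) can be met because $a_{i,\ell}^{k-1}-x_i^{k-1}$ is the difference of two entries of $d^k$.

We claim that $S_k\subseteq S'$ for every $k>k_0$. Assume that $S_t\subseteq S'$ for $k_0<t<k$. Summing \eqref{e:dec} over these $t$ with the set $S'$, and using (c) and \eqref{e:equiv}, gives $\|x^{k-1}-\hat x\|\leq\delta$. The registers in $S\setminus S'$ have not changed since iteration $k_0$. By (a), each of them is at distance greater than $\delta$ from the corresponding $x_i^{k-1}$. By (b), none of them belongs to $S_k$. This proves the claim.

Thus, for all $k>k_1\geq k_0$,
\[
Q_{S'}(s^k-\hat w)\leq Q_{S'}(s^{k_1}-\hat w)+\mu(S')\sum_{t>k_1}\eps_t.
\]
The right-hand side tends to zero as $k_1\to+\infty$ along the subsequence. Hence $w^k\to\hat w$.
\end{proof}

\subsection{A linesearch procedure for each block}

\begin{subroutine}[\texttt{LS} for block $i$ in iteration $k$]\label{sub:LS}
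Choose any starting level $j$ between $1$ and the deepest level that block $i$ has accepted so far. For $k=1$, take $j=1$.
\begin{description}
\item[Step 1 (Trial point).] With $z=z_{i,j}^k$, compute
\[
x=J_{A_i/m_j}\big(z-(B_iz+p_i^k)/m_j\big),\qquad r=B_ix-B_iz.
\]
\item[Step 2 (Test).] If $\|r\|^2\leq(1-\rho)m_j^2(\delta_L\|x-z\|^2+\eps_k)$, return $(j,x,r)$. Otherwise, increase $j$ by one and go to Step~1.
\end{description}
\end{subroutine}

Put $\kappa=((1-\rho)\delta_L)^{-1/2}$. Since $\delta_Lb^2+\eps\geq\delta_Lb^{2\nu}\eps^{1-\nu}$ for all $b,\eps>0$, a trial is accepted whenever
\begin{equation}\label{e:accept}
\|B_ix-B_iz\|\leq L\|x-z\|^\nu\qquad\text{and}\qquad m_j\geq\kappa L\,\eps_k^{-(1-\nu)/2}.
\end{equation}
Fix $\xi_i$ and $\alpha_i$ with $\alpha_i\in A_i\xi_i$. As $\xi_i=J_{A_i/m_j}(\xi_i+\alpha_i/m_j)$, every trial satisfies
\begin{equation}\label{e:trial}
\|x-\xi_i\|\leq\|z-\xi_i\|+\frac{\|B_iz\|+\|\alpha_i\|}{m_0}+\frac{\|p_i^k\|}{m_j}.
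\end{equation}

To bound the stepsizes from below we need bounded trial points, whereas \eqref{e:dec} bounds the iterates only in terms of the smallest stepsize. The next lemma breaks this circle: an energy of order $m_j$ suffices to confine the trial \emph{at level $j$} to a fixed ball.

\begin{lemma}\label{l:local}
Subroutine~\ref{sub:LS} terminates and satisfies Assumption~\ref{a:LS}. Moreover, suppose that every $B_i$ is locally $\nu$-H\"older, and let $R>0$. Then there is $c>0$ with the following property. If $j\geq1$, $S=\{1,\dots,n\}\times\{0,\dots,j\}$ and $\hat w\in Z$ satisfy
\begin{equation}\label{e:hyp}
\|\hat w\|\leq R,\qquad |s^{k-1}-\hat w|_S^2\leq R^2m_j,\qquad m_j\geq c\,\eps_k^{-(1-\nu)/2},
\end{equation}
then no block rejects level $j$ in iteration $k$. The constant $c$ depends only on $R$, $\nu$, $\kappa$, $\|K\|$, the operators $B_i$, a lower bound on $m_0$, and upper bounds on $\|\xi_i\|$ and $\|\alpha_i\|$.
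\end{lemma}

\begin{proof}
In a fixed iteration, all centres of block $i$ lie in the convex hull of finitely many points. By \eqref{e:trial}, the trial points are bounded as well. Hence \eqref{e:accept} holds with $\nu=0$ for large $j$, and the subroutine terminates. Assumption~\ref{a:LS}(ii) is the test itself. The resolvent step gives $m_j(z-x)-p_i^k+r\in A_ix+B_ix$, so Assumption~\ref{a:LS}(i) follows from \eqref{e:split}.

Now assume the first two conditions in \eqref{e:hyp}. Jensen's inequality gives $\|z_{i,j}^k-\hat x_i\|\leq R$, so $\|z_{i,j}^k\|\leq2R$. Furthermore,
\[
\|x^{k-1}-\hat x\|\leq R\sqrt{m_j/m_0},\qquad\|y^{k-1}-\hat y\|\leq R\sqrt{\sigma m_j}.
\]
Since $\hat y=J_{\sigma C}(\hat y+\sigma K\hat x)$ and $\sigma\|K\|^2\leq m_0$, nonexpansiveness yields $\|y^k-\hat y\|\leq2R\sqrt{\sigma m_j}$. Consequently,
\[
\|p^k-K^*\hat y\|\leq5R\|K\|\sqrt{\sigma m_j}\leq5Rm_j,
\qquad\text{and so}\qquad
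\frac{\|p^k\|}{m_j}\leq5R+\frac{\|K\|R}{m_0}.
\]
By \eqref{e:trial}, the centre and the trial point at level $j$ lie in a ball about the origin whose radius depends only on the listed quantities. Let $L$ be a common H\"older constant of the $B_i$ on such balls, take $c=\kappa L$, and apply \eqref{e:accept}.
\end{proof}

\begin{theorem}[Convergence with private linesearches]\label{t:main}
Suppose that every $B_i$ is locally $\nu$-H\"older for some $\nu\in[0,1]$. Run Algorithm~\ref{alg:PD} with Subroutine~\ref{sub:LS}, and put $M_{i,k}=\max_{t\leq k}1/\tau_{i,t}$. Then the following hold.
\begin{enumerate}
\item $M_{i,k}=O\big(\eps_k^{-(1-\nu)/2}\big)$ for every $i$.
\item If $\nu=1$, the stepsizes are bounded away from zero, $(w^k)$ converges to some $\hat w\in Z$, and $\sum_k\dist^2(0,\cT w^k)<+\infty$. In the case \eqref{e:Psi}, also $\Psi(x^k,\hat y)-\Psi(\hat x,y^k)\to0$.
\item For every $w=(x,y)$ and $k\geq1$,
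\begin{equation}\label{e:erg}
\frac1k\sum_{t=1}^k\langle\zeta^t,w^t-w\rangle\leq\frac1k\bigg(\sum_{i=1}^nM_{i,k}\Big(\|x_i^0-x_i\|^2+\frac E2\Big)+\frac{\|y^0-y\|^2}{\sigma}\bigg).
\end{equation}
For $\eps_k=1/(k\ln^2(k+1))$, the right-hand side is $O(k^{-(1+\nu)/2}\ln^{1-\nu}k)$, uniformly for $w$ in bounded sets. In the case \eqref{e:Psi}, it bounds $\Psi(\bar x^k,y)-\Psi(x,\bar y^k)$, where $(\bar x^k,\bar y^k)$ is the mean of $w^1,\dots,w^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $w^*=(x^*,y^*)\in Z$, and choose $R\geq\|w^*\|$ with
\[
\eta R^2\geq2\|x^0-x^*\|^2+\frac{2\|y^0-y^*\|^2}{\sigma m_0}+nE.
\]
Let $c$ be given by Lemma~\ref{l:local}, and let $j(k)$ be the least $j\geq1$ with $m_j\geq c\,\eps_k^{-(1-\nu)/2}$. The sequence $(j(k))$ is nondecreasing. We show by induction that $j_{i,k}\leq j(k)$ for all $i$.

Suppose this holds before iteration $k$. Put $j=j(k)$ and $S=\{1,\dots,n\}\times\{0,\dots,j\}$. Then $S$ contains $S_1,\dots,S_{k-1}$, and $\mu(S)=nm_j$. By \eqref{e:dec} and \eqref{e:equiv},
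\[
\eta|s^{k-1}-w^*|_S^2\leq2m_j\|x^0-x^*\|^2+\frac{2\|y^0-y^*\|^2}{\sigma}+nm_jE\leq\eta R^2m_j.
\]
Every block starts at a level at most $j$, and by Lemma~\ref{l:local} none rejects level $j$. This completes the induction. Hence $M_{i,k}\leq\max\{m_1,\rho^{-1}c\,\eps_k^{-(1-\nu)/2}\}$.

(ii) For $\nu=1$, this bound is independent of $k$. Apply Theorem~\ref{t:abstract}. The gap is nonnegative, and it tends to zero by \eqref{e:gap}.

(iii) Sum \eqref{e:dec} with $S=S_1\cup\dots\cup S_k$, in which block $i$ has total weight $M_{i,k}$, and use \eqref{e:equiv}. This gives \eqref{e:erg}. The rate follows from (i), and the last assertion from \eqref{e:gap} and Jensen's inequality.
\end{proof}

\begin{remark}\label{r:cost}
We record the cost and the local nature of the linesearch.
\begin{enumerate}
\item Suppose block $i$ starts at level $\max\{1,j_{i,k-1}-1\}$, where $j_{i,0}=1$. Then iteration $k$ takes at most $j_{i,k}-j_{i,k-1}+2$ trials, so the first $k$ iterations take at most $2k+j_{i,k}$. With the tolerances in Theorem~\ref{t:main}(iii), both $j_{i,k}$ and the number of stored registers are $O(\ln k)$. They are bounded if $\nu=1$.
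\item If $B_i$ is globally $L_i$-Lipschitz, then \eqref{e:accept} gives $M_{i,k}\leq\max\{m_1,\kappa L_i/\rho\}$, whatever the other operators are. When this holds for all blocks, \eqref{e:erg} weights each block by its own constant, instead of by $\max_iL_i$.
\end{enumerate}
\end{remark}

\subsection{Convergence without continuity}

For $\nu<1$, Algorithm~\ref{alg:PD} may keep opening new registers, each of which pulls the iterate towards $x^0$. We prevent this by restarting with the shallow registers at a good point. The deep registers stay at $x^0$, so that Lemma~\ref{l:local} still applies.

Fix a sequence $(g_q)_{q\geq1}$ such that
\begin{equation}\label{e:g}
1\leq g_q\leq g_{q+1}\leq(1+1/q)g_q,\qquad g_q\to+\infty,\qquad g_q^4/q\to0.
\end{equation}
Examples are $g_q=q^{1/5}$ and $g_q=1+\ln q$.

\begin{algo}[Restarted method]\label{alg:R}
Choose $w^0=(x^0,y^0)$ and set $b^1=w^0$. In epoch $q=1,2,\dots$, with $g=g_q$, perform a new run of $P_q=\lceil qg^2\rceil$ iterations of Algorithm~\ref{alg:PD} with Subroutine~\ref{sub:LS}, modified as follows.
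\begin{enumerate}
\item Add $(\,\cdot-x_i^0)/g$ to $A_i$ and to $T_i$, and add $(\,\cdot-y^0)/g$ to $C$.
\item Replace $(m_0,\sigma)$ by $(g^4m_0,\sigma/g^4)$, and use the constant tolerance $g/q^2$.
\item Start from $b^q$. In terms of the rescaled $m_j$, initialise register $(i,j)$ at the $i$th primal component of $b^q$ if $j=0$ or $m_j\leq q$, and at $x_i^0$ otherwise.
\end{enumerate}
Let $b^{q+1}$ be the mean of the $P_q$ iterates of the epoch.
\end{algo}

The resolvents required in (i) are rescaled resolvents of $A_i$ and $C$, so an iteration costs the same as before. Condition \eqref{e:par} holds in every epoch.

\begin{theorem}[Convergence without continuity]\label{t:restart}
Suppose only that $Z\neq\varnothing$ and that \eqref{e:split} holds with every $B_i$ bounded on bounded sets. Then the sequence of all iterates of Algorithm~\ref{alg:R}, taken in the order in which they are computed, converges to $\proj_Zw^0$.
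\end{theorem}

\begin{proof}
Epoch $q$ uses the operator $\cT+(\,\cdot-w^0)/g_q$. It is $1/g_q$-strongly monotone, with zero $\omega^q=J_{g_q\cT}w^0$. Put $D=\dist(w^0,Z)$ and $\Delta_q=\|b^q-\omega^q\|$. By Lemma~\ref{l:tik} and \eqref{e:g},
\begin{equation}\label{e:path}
\|\omega^q-w^0\|\leq D,\qquad\|\omega^{q+1}-\omega^q\|\leq D/q,\qquad\omega^q\to\proj_Zw^0.
\end{equation}
Below, $g=g_q$, while $m_j$, $s^k$, $w^k$ and $|\cdot|_S$ refer to epoch $q$, and $\sigma$ keeps its original value. Take $q$ so large that $m_1\leq q$, $g^4/\sigma\leq q$ and $2g^3\leq q$. Since $P_q\leq2qg^2$, the tolerances of the epoch sum to at most $2g^3/q$.

\emph{Step 1: bounding the levels.} Let $j$ be the largest level with $m_j\leq q\max\{1,\Delta_q^2\}$. Then $j\geq1$ and $m_j>\rho q\max\{1,\Delta_q^2\}$. Put $S=\{1,\dots,n\}\times\{0,\dots,j\}$, and let $\chi=1$ if $m_j>q$ and $\chi=0$ otherwise. The initialisation gives $|s^0-\omega^q|_S^2\leq q\Delta_q^2+\chi m_jD^2$. If the first $k$ iterations use no level beyond $j$, then \eqref{e:dec}, \eqref{e:equiv} and strong monotonicity yield
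\begin{equation}\label{e:epoch}
\eta|s^k-\omega^q|_S^2+\frac2g\sum_{t=1}^k\|w^t-\omega^q\|^2\leq V_q:=2q\Delta_q^2+2\chi m_jD^2+\frac{2nm_jg^3}{q}.
\end{equation}
We have $V_q\leq c_1m_j$, where $c_1=2/\rho+2D^2+n$. Apply Lemma~\ref{l:local} to the regularised problem, with $\nu=0$ and $R=\max\{\sqrt{c_1/\eta},\|w^0\|+D\}$. The graph of the regularised $A_i$ contains $(\xi_i,\alpha_i+(\xi_i-x_i^0)/g)$, which is bounded uniformly in $q$. Hence $c$ can be chosen independently of $q$. The last condition in \eqref{e:hyp} reads $m_j\geq cq/\sqrt g$, and it holds for large $q$ because $m_j>\rho q$. By induction on $k$, no level beyond $j$ is used in such an epoch, and \eqref{e:epoch} holds for all $k\leq P_q$.

\emph{Step 2: bounding the restart points.} By Jensen's inequality and $P_q\geq qg^2$, we have $\|b^{q+1}-\omega^q\|^2\leq V_q/(2qg)$. With \eqref{e:path}, this gives
\begin{equation}\label{e:rec}
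\Delta_{q+1}^2\leq\frac{V_q}{qg_q}+\frac{2D^2}{q^2}.
\end{equation}
Since $V_q\leq c_1q\max\{1,\Delta_q^2\}$, we obtain $\Delta_{q+1}^2\leq\frac12\max\{1,\Delta_q^2\}$ for large $q$. Thus $\Delta_q\leq1$ eventually. From then on, $m_j\leq q$ and $\chi=0$, so $V_q\leq2(q\Delta_q^2+ng_q^3)$. Set $\theta_q=q\Delta_q^2/g_q^3$. Using $q+1\leq2q$ and $g_{q+1}\geq g_q\geq1$ in \eqref{e:rec}, we find
\[
\theta_{q+1}\leq\frac{4(\theta_q+n)}{g_q}+\frac{4D^2}{q}.
\]
Therefore $(\theta_q)$ is bounded, and $V_q=O(g_q^3)$.

\emph{Step 3: the iterates.} In $|\cdot|_S^2$, the weights of the level-zero registers and of the dual variable are fixed positive multiples of $g_q^4$. Hence \eqref{e:epoch} gives
\[
\max_{1\leq k\leq P_q}\|w^k-\omega^q\|^2=O(V_q/g_q^4)=O(1/g_q).
\]
The result follows from \eqref{e:path}.
\end{proof}

\section{A distributed algorithm with private linesearches}\label{s:dist}

\subsection{Construction of the algorithm}

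System \eqref{e:lift} is \eqref{e:pd} with $K=U$ and $C=0$. Since $\|U\|<1$, the values
\[
\sigma=1,\qquad m_0=3,\qquad\delta_K=\tfrac13,\qquad\delta_L=\rho=\tfrac12
\]
satisfy \eqref{e:par} for every network and every problem. We take $y^0=0$ and, as in \cite{ADT}, eliminate $U$ through the variable $u^k=Uy^k$. Algorithm~\ref{alg:PD} then takes the following form.

\begin{algo}[Distributed method, as run by agent $i$]\label{alg:D}
Choose $x_i^0\in\R^d$, set all registers to $x_i^0$, and set $u_i^0=0$. For $k=1,2,\dots$, do the following.
\begin{description}
\item[Step 1 (Communication).] Exchange $x_i^{k-1}$ with the neighbours, and set
\[
u_i^k=u_i^{k-1}+\frac\sigma2\Big(x_i^{k-1}-\sum_{l=1}^nW_{il}x_l^{k-1}\Big),\qquad p_i^k=2u_i^k-u_i^{k-1}.
\]
\item[Step 2 (Private linesearch).] Run Subroutine~\ref{sub:LS} with $\eps_k=1/(k\ln^2(k+1))$, and update the registers as in Step~3 of Algorithm~\ref{alg:PD}.
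\end{description}
\end{algo}

For \eqref{e:min}, this is \eqref{e:intro}. Algorithm~\ref{alg:R} is implemented in the same way. In epoch $q$, the formula for $u_i^k$ uses $\sigma_q=\sigma/g_q^4$ and is divided by $1+\sigma_q/g_q$. At a restart, each agent averages its own $x_i$ and $u_i$. The restart times depend only on the iteration counter, so they need no communication.

\begin{remark}[The registers cannot simply be dropped]
Let $n=2$, $d=1$ and $T_1=T_2=0$, and let all entries of $W$ equal $1/2$. Every sequence of levels is compatible with Assumption~\ref{a:LS}, with $r_i^k=0$. Suppose the centres are replaced by $x_i^{k-1}$ and both agents use the stepsize $\tau_k$. Then the vector $(x_1-x_2,4u_1/\sigma)^\top$ is multiplied in iteration $k$ by $\Lambda(\sigma\tau_k/2)$, where
\[
\Lambda(\gamma)=\begin{pmatrix}1-2\gamma&-\gamma\\1&1\end{pmatrix},
\qquad
\Lambda(\gamma)\Lambda(0)^N=\begin{pmatrix}1-(N+2)\gamma&-\gamma\\N+1&1\end{pmatrix}.
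\]
Take $\gamma=\sigma/(2m_1)$ and $N>4/\gamma$, and alternate $N$ steps at level $j$ with one step at level $1$. By continuity, for large $j$ the matrix of one period has trace below $-2$ and a nonzero lower-left entry. So it has an eigenvalue of modulus greater than one, and $(1,0)^\top$ and its image span $\R^2$. The iterates starting from $x_1^0-x_2^0=1$ are therefore unbounded. With registers, the same stepsizes give convergence by Theorem~\ref{t:abstract}.
\end{remark}

\subsection{Convergence analysis}

\begin{corollary}[Distributed monotone inclusions]\label{c:inc}
Suppose that \eqref{e:inc} has a solution, and that the maximally monotone operators $T_i$ satisfy \eqref{e:split} with $B_i$ bounded on bounded sets.
\begin{enumerate}
\item If every $B_i$ is locally Lipschitz, the sequences $(x_i^k)$ generated by Algorithm~\ref{alg:D} converge to a common solution of \eqref{e:inc}, and all stepsizes are bounded away from zero.
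\item With no further assumption, the agents' iterates in the distributed form of Algorithm~\ref{alg:R} converge to a common solution of \eqref{e:inc}.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{e:lift}, $Z$ is nonempty, and the primal part of each of its points consists of copies of a solution of \eqref{e:inc}. Apply Theorems~\ref{t:main}(ii) and~\ref{t:restart}.
\end{proof}

\begin{corollary}[Distributed minimisation]\label{c:min}
In \eqref{e:min}, suppose that $0\in\sum_i\partial(f_i+h_i)(x^*)$ for some $x^*$. Let $A_i=\partial f_i$, and let $B_i$ be a selection of $\partial h_i$. Then Corollary~\ref{c:inc} applies with $T_i=\partial(f_i+h_i)$, and the limits solve \eqref{e:min}.

Moreover, let $\phi(\bx)=\sum_i(f_i+h_i)(x_i)$, let $\phi^*$ be the optimal value of \eqref{e:min}, and let $\bar\bx^k$ be the mean of the first $k$ iterates of Algorithm~\ref{alg:D}. If every $B_i$ is locally $\nu$-H\"older, which is automatic for $\nu=0$, then
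\[
|\phi(\bar\bx^k)-\phi^*|+\|U\bar\bx^k\|=O\big(k^{-(1+\nu)/2}\ln^{1-\nu}k\big).
\]
\end{corollary}

\begin{proof}
Subgradients of a real-valued convex function on $\R^d$ are bounded on bounded sets, and every solution of \eqref{e:inc} minimises \eqref{e:min}. This proves the first part.

Let $(\bx^*,y^*)$ solve \eqref{e:lift}. Apply Theorem~\ref{t:main}(iii) at $(\bx^*,y)$, and maximise over $\|y\|\leq\|y^*\|+1$. This gives
\[
\phi(\bar\bx^k)-\phi^*+(\|y^*\|+1)\|U\bar\bx^k\|\leq\Gamma_k,
\]
where $\Gamma_k$ has the stated order. Since $-Uy^*\in\partial\phi(\bx^*)$, we also have $\phi(\bar\bx^k)-\phi^*\geq-\|y^*\|\|U\bar\bx^k\|$. Hence $\|U\bar\bx^k\|\leq\Gamma_k$ and $|\phi(\bar\bx^k)-\phi^*|\leq(\|y^*\|+1)\Gamma_k$.
\end{proof}

\begin{remark}
We close with the scope of the hypotheses.
\begin{enumerate}
\item The condition on $x^*$ is equivalent to the existence of a saddle point, as required in \cite[Theorem~3.4]{ADT}. It holds if \eqref{e:min} has a solution and the relative interiors of the sets $\dom f_i$ intersect.
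\item If $B_i$ is given, or is regular, only on a closed convex set $D_i\supseteq\dom A_i$ with an available projector, one may use $B_i\circ\proj_{D_i}$. This leaves $A_i+B_i$ unchanged and preserves the H\"older exponent.
\item Consider the min-max problem for $\sum_i(f_i(x)+\psi_i(x,x')-\tilde f_i(x'))$ studied in \cite{ADTT}, where $\psi_i$ is differentiable and convex-concave, and $f_i,\tilde f_i$ are proper lsc convex. Take $A_i=\partial f_i\times\partial\tilde f_i$ and $B_i=(\nabla_x\psi_i,-\nabla_{x'}\psi_i)$. The saddle subdifferential $T_i$ of the $i$th summand is maximally monotone \cite{Ro} and satisfies \eqref{e:split}. So Corollary~\ref{c:inc} gives convergence to a saddle point whenever \eqref{e:inc} is solvable.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:end}

We have shown that convergence of a distributed linesearch method requires neither agreement on stepsizes nor a gradient structure. With restarts, it does not require continuity either. The price is two forward evaluations per trial and one stored vector per backtracking level.

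Rounds are synchronous, and the agents share the numerical constants and schedules fixed at the start. Our rates concern averages of the unrestarted method. We claim no rate for the restarted method, whose accuracy is limited by its regularisation and whose largest admissible stepsize tends to zero, although as slowly as one wishes. We have not tested the methods numerically. It remains open whether a single sequence of iterates with private stepsizes can converge without continuity while its averages retain the $O(1/k)$ rate on locally Lipschitz problems.

\begin{thebibliography}{99}\small
\bibitem{ABGR} F.~Atenas, L.~Brice\~no-Arias, P.~Guerrero and F.~Rold\'an. Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894, 2026.
\bibitem{ADT} F.~Atenas, M.~N. Dao and M.~K. Tam. A distributed proximal splitting method with linesearch for locally Lipschitz gradients. arXiv:2410.15583, 2024.
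\bibitem{ADTT} F.~Atenas, M.~N. Dao, M.~K. Tam and D.~Torregrosa-Bel\'en. Primal-dual forward-reflected splitting with linesearch for distributed min-max problems under local Lipschitz smoothness. arXiv:2610.23518, 2026.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{Br} R.~E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. \emph{J. Math. Anal. Appl.}, 48:114--126, 1974.
\bibitem{CKS1} X.~Chen, I.~Kuruzov and G.~Scutari. Adaptive decentralized composite optimization via three-operator splitting. arXiv:2602.17545, 2026.
\bibitem{CKS2} X.~Chen, I.~Kuruzov and G.~Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.
\bibitem{Co} L.~Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158:460--479, 2013.
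\bibitem{GW} D.~Ghaderyan and S.~Werner. AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes. arXiv:2504.15196, 2025.
\bibitem{HY} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.
\bibitem{HDH} J.~Huang, Y.~Dai and L.~Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. arXiv:2301.10500, 2023.
\bibitem{JE} P.~R. Johnstone and J.~Eckstein. Projective splitting with forward steps. \emph{Math. Program.}, 191:631--670, 2022.
\bibitem{LLZ} G.~Lan, S.~Lee and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.}, 180:237--284, 2020.
\bibitem{LSY} Z.~Li, W.~Shi and M.~Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. \emph{IEEE Trans. Signal Process.}, 67:4494--4506, 2019.
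\bibitem{MP} Y.~Malitsky and T.~Pock. A first-order primal-dual algorithm with linesearch. \emph{SIAM J. Optim.}, 28:411--432, 2018.
\bibitem{Ne09} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.
\bibitem{Ne15} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152:381--404, 2015.
\bibitem{Ro} R.~T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. \emph{Proc. Sympos. Pure Math.}, 18(1):241--250, 1970.
\bibitem{SLWY} W.~Shi, Q.~Ling, G.~Wu and W.~Yin. A proximal gradient algorithm for decentralized composite optimization. \emph{IEEE Trans. Signal Process.}, 63:6013--6023, 2015.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.
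\bibitem{TTZ} M.~K. Tam, L.~Timms and L.~Zhang. A decentralised forward-backward-type algorithm with network-independent heterogenous agent step sizes. arXiv:2512.12502, 2025.
\bibitem{Ts} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.
\bibitem{Vu} B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv. Comput. Math.}, 38:667--681, 2013.
\end{thebibliography}

\end{document}
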